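# ENTROPY SOLUTIONS OF SCALAR CONSERVATION LAWS AS LIMITS OF CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar conservation law with a $C^1$ flux on $\mathbb T^d$ or $\mathbb R^d$, and a bounded integrable initial datum. We minimize the space-time integral of one strictly convex entropy, weighted by $e^{-t/\varepsilon}$, among all measure-valued solutions with values in a fixed compact interval. This convex problem contains no viscosity and no entropy inequality. We prove that its minimizers converge strongly to the Kružkov solution as $\varepsilon\to0$. On the torus the error is $O(\sqrt\varepsilon)$ for $BV$ data, $C^2$ fluxes, and uniformly convex $C^2$ entropies. On the circle, for smooth fluxes and smooth uniformly convex entropies, the limit can be omitted exactly when the flux is a multiple of the entropy up to an affine function. The method also extends the weighted energy-dissipation principle of Akagi and Stefanelli to doubly nonlinear diffusion with advection, for bounded data, no source term, and fluxes that are affine wherever the entropy is.

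**Key words.** scalar conservation laws, entropy rate criterion, doubly nonlinear equations, convex minimization, duality

**AMS subject classifications.** 35L65, 35A15, 49N15, 35K92

## 1. Introduction

We study a global variational principle for the equation

$$v_t+\operatorname{div}F(v)-\operatorname{div}\beta(\nabla u)\ni0,\qquad v\in\alpha(u),\tag{1.1}$$

where $\alpha$ and $\beta$ are subdifferentials of convex functions. Our main interest is the case $\beta=0$, namely the scalar conservation law

$$v_t+\operatorname{div}F(v)=0,\qquad v(0)=v_0.\tag{1.2}$$

In general, (1.2) has infinitely many weak solutions. The relevant one is the entropy solution of Kružkov [21], which satisfies a local inequality for every convex entropy.

For $F=0$, Akagi and Stefanelli [3] obtained solutions of (1.1) as limits of minimizers of convex *weighted energy-dissipation* (WED) functionals. They work in the dual variable $v$. The energy is then $\int\eta(v)\,dx$, with $\partial\eta=\alpha^{-1}$, and all derivatives are contained in the dissipation. They point out that advection lies outside their theory, which needs a symmetric operator.

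Our starting point is that the advection term can be placed inside the dual dissipation, where the source term of [3] appears. Convexity is recovered by letting $v$ be a Young measure $\nu$. The functional remains meaningful when the diffusion is removed altogether, and the problem becomes

$$\text{minimize}\ \int_0^T\!\!\int_\Omega\frac{e^{-t/\varepsilon}}{\varepsilon}\langle\nu,\eta\rangle\,dx\,dt\quad\text{subject to}\quad\langle\nu,k\rangle_t+\operatorname{div}\langle\nu,F\rangle=0,\quad\langle\nu,k\rangle|_{t=0}=v_0.\tag{1.3}$$

Here $k$ is the state variable, which ranges over a compact interval containing $0$ and the values of $v_0$. The entropy is normalized by $\eta\ge\eta(0)=0$. Both the cost and the constraint are linear in $\nu$.

Our main result, Theorem 2.4, states that the minimizers of (1.3) converge strongly to the Kružkov solution. It holds on $\mathbb T^d$ and $\mathbb R^d$, for every $d$, every $C^1$ flux, every strictly convex Lipschitz $\eta$, and all bounded integrable data. Thus the weighted minimization of a single total entropy produces, in the limit, all local entropy inequalities.

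Four further results complete the picture.

- On the torus, the rate of convergence is at least $\sqrt\varepsilon$ if $v_0\in BV$, $F,\eta\in C^2$, and $\eta''>0$ (Theorem 2.5).
- On the torus, Young measures can be replaced by ordinary weak solutions if the flux is nondegenerate and $v_0$ stays away from the ends of the interval (Corollary 2.6).
- On the circle, with $F,\eta\in C^3$ and $\eta''>0$, entropy solutions are always exact minimizers if and only if $F''/\eta''$ is constant (Theorem 2.7).
- The causal limit holds along subsequences for the Dirichlet problem for (1.1), with bounded data and coercive diffusion, if $F$ is affine wherever $\eta$ is (Theorem 7.1).

The idea that the admissible solution is the one whose total entropy decreases fastest is the *entropy rate criterion* of Dafermos [14]. For scalar equations in one dimension he justified it among piecewise smooth solutions and among wave fans; see also [15, 32]. Blaser and Rivière [5] proved a related minimality property among solutions with finite entropy production, for uniformly convex fluxes in one dimension. For convex fluxes in one dimension, a single local entropy inequality characterizes the entropy solution [27, 16, 9]. This fails for nonconvex fluxes because of nonclassical shocks [23]. For the Euler system, the entropy rate criterion can reject the expected solution [12]. Theorem 2.7 shows that this already happens for scalar laws when measure-valued competitors are allowed. Theorem 2.4 shows that the weighted form of the criterion nevertheless selects the right solution in the limit.

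The closest earlier work on (1.3) is that of Brenier [8] and Vorotnikov [33]. Brenier proposed minimizing the unweighted time integral of the entropy among weak solutions, and studied the dual concave problem. He recovered smooth solutions for short times and, for the Burgers equation, the entropy solution at the final time. Vorotnikov introduced time weights and recovered strong solutions on long intervals. In [33, Remark 3.12] he suggested that an exponential weight be viewed as a rough form of Dafermos' criterion. The weighted problem is therefore not new. To our knowledge, its limit after the formation of shocks had not been identified for general fluxes.

Exponentially weighted energies also appear in the semiflow selection of [6]. Other variational descriptions of (1.2) use an additional level-set variable [7] or a viscous functional [29]. For the WED method we refer to [20, 24, 25, 2, 30]. Nonpotential terms have been included in it through a fixed point argument [1] or a nonconvex functional [26]. Convexification in spaces of measures and a minimax argument were recently applied to De Giorgi's principle for doubly nonlinear equations in [28].

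Our proof rests on the multiplier $\xi$ of the constraint in (1.3). Optimality forces a pointwise inequality that is linear in the gradient of $\xi$. It can therefore be multiplied by $\theta'(\xi)$ for any nondecreasing $\theta$, and each $\theta$ yields an entropy inequality with an error of order $\varepsilon$. This step uses the scalar structure, and we make no claim about systems.

Section 2 states the main results. Section 3 treats the dual problem, and sections 4–6 contain the proofs for (1.2). Equation (1.1) is discussed in section 7. The appendix proves the relaxation result behind Corollary 2.6.

## 2. Assumptions and main results

### 2.1. Preliminaries

Let $\Omega$ be $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or an open subset of $\mathbb R^d$, and let $Q=(0,T)\times\Omega$ with $T<\infty$. We write $X=(t,x)$ and $D=(\partial_t,\nabla)$, and denote the space-time divergence by $\operatorname{Div}$. The time component of $U\in\mathbb R^{1+d}$ is $U^0$. The space $\mathcal T$ of test functions consists of the Lipschitz functions on $[0,T]\times\Omega$ that vanish for $t=T$ and for $x$ outside a compact subset of $\Omega$. The letter $C$ denotes constants depending on the data but not on $\varepsilon\in(0,1]$.

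Fix $I=[a,b]$ with $a<b$ and $0\in I$. Let $\mathcal Y$ be the set of Young measures, that is, of measurable families $\nu=(\nu_X)_{X\in Q}$ of probability measures on $I$. It is convex, and it is compact and metrizable in the weak-$*$ topology of $L^1(Q;C(I))^*$. We write $\langle\nu,f\rangle=\int_If(k)\,d\nu_X(k)$ and set

$$\Phi(k):=(k,F(k)).$$

We shall use the following classical results.

**Proposition 2.1.** *Let $\Omega=\mathbb T^d$ or $\mathbb R^d$, let $F\in C^1(I;\mathbb R^d)$, and let $v_0:\Omega\to I$ be integrable.*

(i) *Problem (1.2) has a unique entropy solution $v:(0,\infty)\times\Omega\to I$. If $v_0\in BV$, then $|\nabla v(t)|(\Omega)\le|\nabla v_0|(\Omega)$ and $\|v(t)-v(s)\|_{L^1}\le C|t-s|$ for all $s,t\ge0$.*

(ii) *Suppose that $\nu\in\mathcal Y$ satisfies*

$$\int_Q\big\langle\nu,\operatorname{sign}(k-c)(\Phi(k)-\Phi(c))\big\rangle\cdot D\phi+\int_\Omega|v_0-c|\,\phi(0)\ge0\tag{2.1}$$

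*for all $c\in I$ and all nonnegative $\phi\in\mathcal T$. Then $\nu=\delta_v$ a.e. in $Q$.*

For (i), see [21, 15]. Part (ii) is DiPerna's theorem [18, 31]. The formulation with the initial datum inside the inequality is that of [19, 10].

### 2.2. Variational formulation

We make the following assumptions throughout.

**(A1)** $F:I\to\mathbb R^d$ is Lipschitz and $F(0)=0$.

**(A2)** $\eta:I\to[0,\infty)$ is convex and Lipschitz, and $\eta(0)=0$.

**(A3)** $v_0:\Omega\to I$ is integrable. We set $E_0:=\int_\Omega\eta(v_0)$.

**(A4)** One of the following holds.

- *Hyperbolic case:* $\Omega=\mathbb T^d$ or $\mathbb R^d$, and $\widehat\beta\equiv0$. We then set $m=2$.
- *Parabolic case:* $\Omega\subset\mathbb R^d$ is bounded and open, and $\widehat\beta:\mathbb R^d\to[0,\infty)$ is convex with $\widehat\beta(0)=0$. Moreover, $C^{-1}|q|^m-C\le\widehat\beta(q)\le C(|q|^m+1)$ for some $m\in(1,\infty)$.

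On the torus the normalizations at $0$ are no restriction. One can translate $k$, and by conservation of mass, adding an affine function to $\eta$ changes the cost in (1.3) by a constant.

Let $m'=m/(m-1)$, and let $\widehat\beta^*$ be the convex conjugate of $\widehat\beta$. Put

$$\eta^*(z):=\max_{k\in I}\big(kz-\eta(k)\big),\qquad\alpha:=\partial\eta^*,\qquad\beta:=\partial\widehat\beta,\qquad w_\varepsilon(t):=\frac{e^{-t/\varepsilon}}{\varepsilon}.$$

A pair $(\nu,S)\in\mathcal Y\times L^{m'}(Q;\mathbb R^d)$ is *admissible* if the field $U:=\langle\nu,\Phi\rangle-(0,S)$ satisfies

$$\int_QU\cdot D\zeta+\int_\Omega v_0\,\zeta(0)=0\qquad\text{for all }\zeta\in\mathcal T.\tag{2.2}$$

We define

$$J_\varepsilon(\nu,S):=\int_Qw_\varepsilon\big(\langle\nu,\eta\rangle+\varepsilon\widehat\beta^*(S)\big),\qquad W_\varepsilon(\nu,S):=\begin{cases}J_\varepsilon(\nu,S)&\text{if }(\nu,S)\text{ is admissible},\\ \infty&\text{otherwise.}\end{cases}$$

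In the parabolic case with $F=0$, minimizing over $\nu$ and $S$ at fixed $v=\langle\nu,k\rangle$ gives the functional of [3] without source term, restricted to $I$-valued trajectories.

In the hyperbolic case, $W_\varepsilon$ is finite only if $S=0$. We then omit $S$ and recover (1.3). The weak solutions of (1.2) with values in $I$ are the functions $\tilde v$ for which $\delta_{\tilde v}$ is admissible.

**Definition 2.2.** An *almost minimizer* of $W_\varepsilon$ is a pair $(\nu,S)$ such that

$$W_\varepsilon(\nu,S)\le\inf W_\varepsilon+\varepsilon e^{-T/\varepsilon}.$$

The tolerance is exponentially small because the weight is exponentially small near $t=T$.

### 2.3. Main results

**Proposition 2.3** (existence of minimizers). *Under* (A1)–(A4), *the functional $W_\varepsilon$ is convex and attains its minimum. Moreover, $\min W_\varepsilon\le E_0$.*

In the remaining statements of this section we are in the hyperbolic case, and $v$ is the entropy solution of (1.2).

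**Theorem 2.4** (causal limit). *Let $F\in C^1$ and let $\eta$ be strictly convex. Then every family $\nu_\varepsilon$ of almost minimizers of $W_\varepsilon$ satisfies*

$$\lim_{\varepsilon\to0}\int_{Q'}\big\langle\nu_{\varepsilon,X},|k-v(X)|\big\rangle\,dX=0\qquad\text{for every bounded measurable }Q'\subset Q.$$

**Theorem 2.5** (rate). *Let $\Omega=\mathbb T^d$, $F,\eta\in C^2(I)$, $\eta''>0$ on $I$, and $v_0\in BV(\mathbb T^d)$. Then every almost minimizer $\nu_\varepsilon$ of $W_\varepsilon$ satisfies*

$$\int_Q\big\langle\nu_{\varepsilon,X},|k-v(X)|\big\rangle\,dX\le C\sqrt\varepsilon.$$

This is the rate of Kuznetsov's estimate [22] for the vanishing viscosity method. We do not claim that it is optimal here.

**Corollary 2.6** (selection among weak solutions). *Let $\Omega=\mathbb T^d$ and $F\in C^1$, and let $\eta$ be strictly convex. Assume that $n\cdot F$ is not affine on $I$ for any $n\in\mathbb R^d\setminus\{0\}$, and that $v_0$ takes values in a compact subset of $(a,b)$. Let $v_\varepsilon$ minimize $\int_Qw_\varepsilon\,\eta(\tilde v)$, up to an error $\varepsilon e^{-T/\varepsilon}$, among all weak solutions $\tilde v:Q\to I$ of (1.2). Then $v_\varepsilon\to v$ in $L^1(Q)$.*

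**Theorem 2.7** (the limit is necessary). *Let $\Omega=\mathbb T^1$, $F,\eta\in C^3(I)$, and $\eta''>0$ on $I$.*

(i) *If $F''/\eta''$ is constant, then $\delta_v$ minimizes $W_\varepsilon$ for every $v_0$ and every $\varepsilon$.*

(ii) *Otherwise there are a datum $v_0$ taking two values in $(a,b)$, an admissible $\nu$, and $\gamma,t_0>0$ such that*

$$\int_\Omega\langle\nu_{t,x},\eta\rangle\,dx\le\int_\Omega\eta(v(t,x))\,dx-\gamma\,(t_0-|t-t_0|)^+\qquad\text{for all }t\in(0,T).$$

*In particular, $\delta_v$ minimizes none of the functionals $W_\varepsilon$.*

## 3. Dual problem

We do not use an exact Euler–Lagrange equation, since that would require a sufficiently regular multiplier. A Lipschitz function that nearly solves the dual problem will suffice.

Fix a nondecreasing $\kappa:\mathbb R\to I$ with $\kappa(z)\in\alpha(z)$ and $\kappa(0)=0$, so that $\eta^*(z)=\int_0^z\kappa$. Let $[z_-,z_+]$ be the smallest closed interval containing $0$ and the essential range of $\eta'$. Set

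$$G(k,z):=\eta(k)+\eta^*(z)-kz=\int_{\kappa(z)}^k(\eta'(s)-z)\,ds\ge0.$$

With each nondecreasing $\theta\in C^1(\mathbb R)$ we associate

$$\Sigma_\theta(k):=\int_0^k\theta(\eta'(s))\,\Phi'(s)\,ds,\qquad R_\theta(k,z):=\int_{\kappa(z)}^k\big(\theta(\eta'(s))-\theta(z)\big)\Phi'(s)\,ds.$$

Thus $\Sigma_\theta$ consists of a convex entropy $\Sigma_\theta^0$ and its flux. Let $M$ be the Lipschitz constant of $\Phi$. For a.e. $s$ between $\kappa(z)$ and $k$ we have $(\eta'(s)-z)(k-\kappa(z))\ge0$. Hence, for $z\in[z_-,z_+]$,

$$|R_\theta|\le MR_\theta^0,\qquad0\le R_\theta^0\le\Big(\max_{[z_-,z_+]}\theta'\Big)G.\tag{3.1}$$

This section proves Proposition 2.3 and the following theorem.

**Theorem 3.1** (entropy inequalities for almost minimizers). *Assume* (A1)–(A4), *and let $(\nu,S)$ be an almost minimizer of $W_\varepsilon$. There are $\xi\in\mathcal T$ with values in $[z_-,z_+]$ and $g\ge0$ with $\int_Qg\le2\varepsilon$ such that the function*

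$$\Lambda:=\frac1\varepsilon\langle\nu,G(\cdot,\xi)\rangle+\widehat\beta^*(S)+\widehat\beta(\nabla\xi)\ge0$$

*satisfies*

$$\int_Q\phi\,\theta'(\xi)(\Lambda-g)\le\int_Q\langle\nu,\Sigma_\theta-R_\theta(\cdot,\xi)\rangle\cdot D\phi-\int_Q\theta(\xi)S\cdot\nabla\phi+\int_\Omega\Sigma_\theta^0(v_0)\,\phi(0).\tag{3.2}$$

*Here $\theta\in C^1(\mathbb R)$ is any nondecreasing function and $\phi\ge0$ is any bounded Lipschitz function, provided that $\phi\in\mathcal T$ or $\theta(0)=0$. In particular,*

$$\int_Q\Lambda\le E_0+2\varepsilon.\tag{3.3}$$

We use the following chain rule. If $f:\mathbb R\to\mathbb R^{1+d}$ is locally bounded with at most countably many discontinuities, and $\xi$ is Lipschitz, then

$$\operatorname{Div}\int_0^\xi f(y)\,dy=f(\xi)\cdot D\xi\qquad\text{a.e.}$$

Indeed, both sides vanish a.e. on each level set of $\xi$.

### 3.1. The dual functional

For $\xi\in\mathcal T$, define the Lagrangian

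$$\mathcal L(\nu,S;\xi):=J_\varepsilon(\nu,S)+\int_QU\cdot D(e^{-t/\varepsilon}\xi)+\int_\Omega v_0\,\xi(0).$$

Then $\sup_\xi\mathcal L(\nu,S;\xi)=W_\varepsilon(\nu,S)$. Integrating the divergence of $e^{-t/\varepsilon}\int_0^\xi\Phi(\kappa(y))\,dy$ over $Q$ gives

$$\int_Qw_\varepsilon\big(\varepsilon\Phi(\kappa(\xi))\cdot D\xi-\eta^*(\xi)\big)=-\int_\Omega\eta^*(\xi(0)).$$

Consequently,

$$\begin{aligned}\mathcal L(\nu,S;\xi)={}&\int_\Omega\big(v_0\xi(0)-\eta^*(\xi(0))\big)+\int_Q\varepsilon w_\varepsilon\big(\widehat\beta^*(S)-S\cdot\nabla\xi\big)\\&+\int_Qw_\varepsilon\big\langle\nu,\,G(k,\xi)+\varepsilon\big(\Phi(k)-\Phi(\kappa(\xi))\big)\cdot D\xi\big\rangle.\end{aligned}\tag{3.4}$$

Set

$$H(z,P):=\max_{k\in I}\Big\{\varepsilon\big(\Phi(\kappa(z))-\Phi(k)\big)\cdot P-G(k,z)\Big\}.$$

The choice $k=\kappa(z)$ shows that $H\ge0$. Also $H(z,0)=0$.

We can minimize (3.4) pointwise over all pairs $(\nu,S)$. Take $\nu$ to be the Dirac mass at the smallest maximizer in $H(\xi,D\xi)$, and $S$ to be the element of least norm in $\beta(\nabla\xi)$. Both choices are measurable, and $S$ is bounded with compact support in $x$. We obtain

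$$\mathcal D(\xi):=\inf_{\nu,S}\mathcal L(\nu,S;\xi)=\int_\Omega\big(v_0\xi(0)-\eta^*(\xi(0))\big)-\int_Qw_\varepsilon\big(H(\xi,D\xi)+\varepsilon\widehat\beta(\nabla\xi)\big).\tag{3.5}$$

By Fenchel's inequality, $\mathcal D\le E_0$.

Truncating $\xi$ to $[z_-,z_+]$ does not decrease $\mathcal D$. Indeed, $\kappa=b$ on $(z_+,\infty)$ and $\kappa=a$ on $(-\infty,z_-)$, so the first integrand in (3.5) does not decrease. The second integrand is nonnegative, and at a.e. point it is either unchanged or replaced by zero.

### 3.2. Well-posedness of the minimum problem

Give $L^{m'}$ its weak topology. Each $\mathcal L(\cdot\,;\xi)$ is convex and lower semicontinuous, and $\mathcal L(\cdot\,;0)=J_\varepsilon$ has compact sublevels by (A4). Hence $W_\varepsilon$ is convex with compact sublevels. We claim that

$$\inf W_\varepsilon=\sup_{\xi\in\mathcal T}\mathcal D(\xi).\tag{3.6}$$

The inequality $\ge$ is clear. For the converse we use the usual minimax argument. Fix a real number $\lambda<\inf W_\varepsilon$. The closed sets $\{\mathcal L(\cdot\,;\xi)\le\lambda\}$ have empty intersection, and one of them is compact. Thus $\max_i\mathcal L(\cdot\,;\xi_i)>\lambda$ everywhere for some $\xi_1,\dots,\xi_n$.

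The nonempty convex set

$$\{y\in\mathbb R^n:\ \text{there is }(\nu,S)\text{ with }y_i\ge\mathcal L(\nu,S;\xi_i)\text{ for all }i\}$$

is therefore disjoint from $(-\infty,\lambda]^n$. Separation gives $\mu_i\ge0$ with $\sum\mu_i=1$ and $\sum\mu_i\mathcal L(\cdot\,;\xi_i)\ge\lambda$ on $\{J_\varepsilon<\infty\}$. Since $\mathcal L$ is affine in $\xi$, this means that $\mathcal D(\sum\mu_i\xi_i)\ge\lambda$.

This proves (3.6). As $\mathcal D\le E_0$, Proposition 2.3 follows. $\square$

### 3.3. A pointwise inequality

Let $(\nu,S)$ be an almost minimizer. By (3.6) and truncation, there is $\xi\in\mathcal T$ with values in $[z_-,z_+]$ such that

$$W_\varepsilon(\nu,S)-\mathcal D(\xi)\le2\varepsilon e^{-T/\varepsilon}.$$

Since $(\nu,S)$ is admissible, $W_\varepsilon(\nu,S)=\mathcal L(\nu,S;\xi)$. By (3.4) and (3.5), the left-hand side equals $\int_Qe^{-t/\varepsilon}g$, where

$$\begin{aligned}g:={}&\frac1\varepsilon\Big[\big\langle\nu,\,G(k,\xi)+\varepsilon\big(\Phi(k)-\Phi(\kappa(\xi))\big)\cdot D\xi\big\rangle+H(\xi,D\xi)\Big]\\&+\Big[\widehat\beta^*(S)+\widehat\beta(\nabla\xi)-S\cdot\nabla\xi\Big].\end{aligned}$$

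Both brackets are nonnegative, so $\int_Qg\le2\varepsilon$. Dropping the term $H\ge0$ gives the key inequality

$$\big(U-\Phi(\kappa(\xi))\big)\cdot D\xi+\Lambda\le g\qquad\text{a.e. in }Q.\tag{3.7}$$

### 3.4. Entropy inequalities

Let $\Psi_\theta(z):=\int_0^z\theta'(y)\Phi(\kappa(y))\,dy$. At a point $s\in(a,b)$ where $\eta$ is differentiable, $\kappa(y)>s$ for $y>\eta'(s)$ and $\kappa(y)<s$ for $y<\eta'(s)$. Writing $\Phi(\kappa(y))=\int_0^{\kappa(y)}\Phi'(s)\,ds$ and using Fubini's theorem, we find

$$\Psi_\theta(z)=\int_0^{\kappa(z)}\big(\theta(z)-\theta(\eta'(s))\big)\Phi'(s)\,ds.$$

It follows that

$$\theta(z)\Phi(k)-\Psi_\theta(z)=\Sigma_\theta(k)-R_\theta(k,z).\tag{3.8}$$

Under the assumptions of Theorem 3.1, the function $\phi\,\theta(\xi)$ and the components of $\phi\,\Psi_\theta(\xi)$ belong to $\mathcal T$. Take $\zeta=\phi\,\theta(\xi)$ in (2.2), and subtract the identity

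$$\int_Q\operatorname{Div}\big(\phi\,\Psi_\theta(\xi)\big)+\int_\Omega\phi(0)\Psi_\theta^0(\xi(0))=0.$$

This gives

$$\begin{aligned}-\int_Q\phi\,\theta'(\xi)\big(U-\Phi(\kappa(\xi))\big)\cdot D\xi={}&\int_Q\big(\theta(\xi)U-\Psi_\theta(\xi)\big)\cdot D\phi\\&+\int_\Omega\big(\theta(\xi(0))v_0-\Psi_\theta^0(\xi(0))\big)\phi(0).\end{aligned}$$

Since $\phi\,\theta'(\xi)\ge0$, inequality (3.7) bounds the left-hand side from below by $\int_Q\phi\,\theta'(\xi)(\Lambda-g)$. On the right-hand side we use (3.8), and $R^0_\theta\ge0$ in the initial term. This proves (3.2).

The choice $\theta(z)=z$ and $\phi=1$, for which $\Sigma^0_\theta=\eta$, gives (3.3). $\square$

## 4. Causal limit

We prove Theorem 2.4. Let $\xi_\varepsilon$ be given by Theorem 3.1. By (3.3),

$$\int_Q\langle\nu_\varepsilon,G(\cdot,\xi_\varepsilon)\rangle\le C\varepsilon.\tag{4.1}$$

Fix a nondecreasing $\theta\in C^1(\mathbb R)$ and a nonnegative $\phi\in\mathcal T$. Since $S=0$ and $\Lambda\ge0$, relations (3.1), (3.2), and (4.1) yield

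$$\int_Q\langle\nu_\varepsilon,\Sigma_\theta\rangle\cdot D\phi+\int_\Omega\Sigma_\theta^0(v_0)\,\phi(0)\ge-C\varepsilon\,\|\phi\|_{W^{1,\infty}}\max_{[z_-,z_+]}\theta'.$$

Every limit point $\nu\in\mathcal Y$ of $\nu_\varepsilon$ as $\varepsilon\to0$ therefore satisfies

$$\int_Q\langle\nu,\Sigma_\theta\rangle\cdot D\phi+\int_\Omega\Sigma_\theta^0(v_0)\,\phi(0)\ge0.\tag{4.2}$$

Because $\phi\in\mathcal T$, adding a constant vector to $\Sigma_\theta$ does not change the left-hand side.

Given $c\in I$, choose $z\in\partial\eta(c)$ and put $\theta_n(y)=\tanh(n(y-z))$. By strict convexity, $\theta_n(\eta'(s))\to\operatorname{sign}(s-c)$ for a.e. $s\in I$. Hence

$$\Sigma_{\theta_n}(k)-\Sigma_{\theta_n}(c)\to\operatorname{sign}(k-c)\big(\Phi(k)-\Phi(c)\big)\qquad\text{uniformly on }I.$$

Thus (4.2) implies (2.1), and $\nu=\delta_v$ by Proposition 2.1.

By compactness of $\mathcal Y$, the whole family $\nu_\varepsilon$ converges to $\delta_v$. Testing this convergence with $\mathbf 1_{Q'}(X)\,|k-v(X)|\in L^1(Q;C(I))$ completes the proof. $\square$

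Corollary 2.6 follows, because Proposition A.1 in the appendix shows that $\delta_{v_\varepsilon}$ is an almost minimizer of $W_\varepsilon$.

## 5. Rate of convergence

We prove Theorem 2.5 by doubling the variables, following [21, 22]. The difficulty is the remainder $R_\theta$ in (3.2). We absorb it into the dissipation $\theta'(\xi)\Lambda$ by using an exponential kernel and an entropy that behaves like $|k-c|^{1+\sqrt\varepsilon}$.

### 5.1. Choice of the entropy

Set

$$\sigma:=\sqrt\varepsilon,\qquad p:=1+\sigma\in(1,2],\qquad h(r):=(r^2+\sigma^2)^{p/2}-\sigma^p.$$

**Lemma 5.1.** *For $|r|,|\tilde r|\le b-a$,*

$$\tfrac12|r|-\sigma\le h(r)\le C|r|,\qquad|h'(r)|\le C,\qquad0<h''(r)\le2/\sigma,\tag{5.1}$$

$$h(\tilde r)-h(r)-h'(r)(\tilde r-r)\le\frac{h''(r)}{2\sigma}(\tilde r-r)^2,\tag{5.2}$$

$$\int_0^{b-a}s\,h''(s)\,ds\le C\sigma.\tag{5.3}$$

*Proof.* Let $y=r^2+\sigma^2$. Then $h'=pr\,y^{p/2-1}$ and $h''=p\,y^{p/2-2}(\sigma r^2+\sigma^2)$. Therefore

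$$\sigma p\,y^{p/2-1}\le h''(r)\le p\,y^{p/2-1}\le2\sigma^{\sigma-1}.$$

Also $y^{p/2}\ge\sigma^\sigma|r|$ and $\frac12\le\sigma^\sigma\le1$. These facts give (5.1).

By concavity of $y\mapsto y^{p/2}$,

$$h(\tilde r)-h(r)\le\tfrac p2y^{p/2-1}(\tilde r^2-r^2)=h'(r)(\tilde r-r)+\tfrac p2y^{p/2-1}(\tilde r-r)^2,$$

which gives (5.2). Finally, $\int_0^rs\,h''(s)\,ds=rh'(r)-h(r)\le\sigma y^{p/2}+\sigma^p$. $\square$

### 5.2. Absorption of the remainder

Subtracting $\eta'(0)k$ from $\eta$ changes $W_\varepsilon$ by a constant, so we may assume $\eta'(0)=0$. Then $[z_-,z_+]=\eta'(I)$, and $\kappa=(\eta')^{-1}$ on this interval. Let $0<c_0\le\eta''\le c_1$. Write $\nu=\nu_\varepsilon$, and take $\xi$ and $g$ from Theorem 3.1.

For $c\in I$, define $\theta(z):=h'(\kappa(z)-c)$ on $[z_-,z_+]$ and extend it to a nondecreasing $C^1$ function. Up to a constant vector, $\Sigma_\theta(k)$ equals

$$\Sigma(k,c):=\int_c^kh'(s-c)\,\Phi'(s)\,ds,\qquad\text{with }\Sigma^0(k,c)=h(k-c).$$

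Abbreviating $\kappa=\kappa(\xi)$, we have

$$R_\theta^0(k,\xi)=h(k-c)-h(\kappa-c)-h'(\kappa-c)(k-\kappa).$$

Moreover, $G(k,\xi)\ge\frac{c_0}2(k-\kappa)^2$ and $\theta'(\xi)=h''(\kappa-c)/\eta''(\kappa)$. Put $\delta:=Mc_1\sigma/c_0$. From (3.1), (5.1), and (5.2) we obtain

$$|R_\theta(k,\xi)|\le\frac\delta\varepsilon\,\theta'(\xi)\,G(k,\xi),\qquad R_\theta^0(k,\xi)\le C|k-\kappa|,\qquad\theta'(\xi)\le\frac C\sigma.\tag{5.4}$$

Let $\rho$ be the probability density on $\mathbb R\times\mathbb T^d$ proportional to $e^{-|X|/\delta}$, where $|X|$ is the distance from the origin. Then

$$|D\rho|\le\rho/\delta,\qquad\int|X|\,\rho(X)\,dX\le C\delta\le C\sigma.\tag{5.5}$$

For $Y\in\mathbb R\times\mathbb T^d$, take $\phi(X)=(T-t)\rho(X-Y)$, which belongs to $\mathcal T$. By (5.4) and (5.5),

$$-\langle\nu,R_\theta(\cdot,\xi)\rangle\cdot D\phi\le\phi\,\theta'(\xi)\Lambda+C\rho(X-Y)\langle\nu,|k-\kappa|\rangle.$$

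In (3.2), the first term on the right cancels against the left-hand side. What remains is

$$\begin{aligned}\int_Q\langle\nu,h(k-c)\rangle\,\rho(X-Y)\,dX\le{}&\int_Q(T-t)\langle\nu,\Sigma(k,c)\rangle\cdot D\rho(X-Y)\,dX\\&+T\int_\Omega h(v_0(x)-c)\,\rho((0,x)-Y)\,dx\\&+\int_Qf(X)\,\rho(X-Y)\,dX,\end{aligned}\tag{5.6}$$

where $f:=C\langle\nu,|k-\kappa(\xi)|\rangle+Cg/\sigma$ is independent of $c$ and $Y$. By (4.1), the Cauchy–Schwarz inequality, and $\int_Qg\le2\sigma^2$, we have $\int_Qf\le C\sigma$.

### 5.3. Comparison with the entropy solution

The entropy solution is defined for all positive times. Extend it by $v(t)=v_0$ for $t<0$. Proposition 2.1(i) and (5.5) give

$$\int_\Omega\int|v(t,x)-v(Y)|\,\rho((t,x)-Y)\,dY\,dx\le C\sigma\qquad\text{for every }t.\tag{5.7}$$

Choose $c=v(Y)$ in (5.6) and integrate over $Y\in\mathbb R\times\mathbb T^d$. By (5.1), (5.7), and the bound on $f$, the last two terms contribute at most $C\sigma$. Hence

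$$\int_Q\int\langle\nu_X,h(k-v(Y))\rangle\,\rho(X-Y)\,dY\,dX\le\int_Q(T-t)\big\langle\nu_X,\big(\rho*\operatorname{Div}\Sigma(k,v)\big)(X)\big\rangle\,dX+C\sigma.\tag{5.8}$$

For each fixed $k$, the distribution $\operatorname{Div}\Sigma(k,v)$ is a measure whose mass on unit time intervals is uniformly bounded. The convolution is thus well defined.

The function $\Sigma$ is not symmetric in its arguments. As in [11], we control the defect by the $BV$ bound. Let $A(k,c):=\Sigma(k,c)-\Sigma(c,k)$. Since $h$ is even, $A^0=0$ and

$$\partial_cA(k,c)=\int_c^kh''(s-c)\big(\Phi'(c)-\Phi'(s)\big)\,ds.$$

By (5.3), $|\partial_cA|\le C\sigma$. Thus $|\operatorname{Div}A(k,v)|\le C\sigma|\nabla v|$ as measures.

Next, $\Sigma(\cdot,k)$ is a convex entropy together with its flux. The entropy inequality for $v$, including its initial datum, and the definition of $v$ for negative times give $\operatorname{Div}\Sigma(v,k)\le C\mathbf 1_{\{t<0\}}|\nabla v|$. Altogether,

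$$\operatorname{Div}\Sigma(k,v)\le C\big(\sigma+\mathbf 1_{\{t<0\}}\big)|\nabla v|\qquad\text{for every }k\in I.$$

Since $|\nabla v(t)|(\Omega)\le|\nabla v_0|(\Omega)$, the integral on the right of (5.8) is at most

$$CT\,|\nabla v_0|(\Omega)\Big(\sigma T+\int|X|\,\rho(X)\,dX\Big)\le C\sigma.$$

Finally, (5.1) gives

$$|k-v(X)|\le2h(k-v(Y))+2\sigma+|v(Y)-v(X)|.$$

Integrating against $d\nu_X(k)\,\rho(X-Y)\,dY\,dX$ and using (5.7) and (5.8) proves Theorem 2.5. $\square$

## 6. The minimum problem at fixed $\varepsilon$

We prove Theorem 2.7. The changes of variables $x\mapsto x-st$ and $x\mapsto-x$ preserve the total entropy. They replace $F$ by $F-sk$ and by $-F$, respectively, and we use them freely.

*Proof of* (i). We use the classical link with Hamilton–Jacobi equations; compare [16, 5, 8]. We may assume $F=\lambda\eta$ with $\lambda\ge0$. Let $\nu$ be admissible. If $\lambda=0$, then $\langle\nu,k\rangle=v_0=v$, and Jensen's inequality concludes the proof.

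If $\lambda>0$, extend $F$ to a uniformly convex function on $\mathbb R$, and regard $\nu$ as periodic in $x\in\mathbb R$. By (2.2), there is a Lipschitz function $\psi$ with

$$\psi_x=\langle\nu,k\rangle,\qquad\psi_t=-\langle\nu,F\rangle,\qquad\psi(0,x)=\psi_0(x):=\int_0^xv_0.$$

The inequalities of Jensen and Fenchel give $\psi_t+q\psi_x\le F^*(q)$ a.e., for each $q\in\mathbb R$. Integrating along lines, we get

$$\psi(t,x)\le\min_y\Big\{\psi_0(y)+tF^*\Big(\frac{x-y}t\Big)\Big\}.$$

By the Lax–Oleinik formula [15], the right-hand side is the potential associated with $\delta_v$. Since $\psi_t=-\lambda\langle\nu,\eta\rangle$, it follows that

$$\int_0^t\!\!\int_\Omega\langle\nu,\eta\rangle\ge\int_0^t\!\!\int_\Omega\eta(v)\qquad\text{for all }t\in[0,T].$$

As $w_\varepsilon$ is positive and decreasing, integration by parts in time gives $W_\varepsilon(\nu)\ge W_\varepsilon(\delta_v)$. $\square$

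*Proof of* (ii). The $C^1$ function $F''/\eta''$ is not constant. It is therefore strictly monotone and nonzero on some interval $[k_1,k_2]\subset(a,b)$. We may assume that $F''>0$ on this interval and that $F(k_1)=F(k_2)=:F_0$. Put

$$\bar k:=\tfrac12(k_1+k_2),\qquad\bar\eta:=\tfrac12\big(\eta(k_1)+\eta(k_2)\big),\qquad P:=(\bar k,F_0).$$

The point $P$ is the midpoint of $\Phi(k_1)$ and $\Phi(k_2)$, and $F-F_0$ takes both signs on $I$. Thus $P$ is an interior point of $\operatorname{co}\Phi(I)$. On this convex hull, define the convex function

$$L(U):=\min\big\{\langle\mu,\eta\rangle:\ \mu\text{ is a probability measure on }I,\ \langle\mu,\Phi\rangle=U\big\}.$$

We claim that $L(P)<\bar\eta$. Otherwise, let $\ell$ be an affine function supporting $L$ at $P$. Then $f:=\eta-\ell\circ\Phi$ is nonnegative, and $f(k_1)+f(k_2)\le0$. So $k_1$ and $k_2$ are double zeros of $f$. By Rolle's theorem, $f''$ vanishes twice in $(k_1,k_2)$. But $f''=\eta''-\lambda F''$ for some constant $\lambda$, which contradicts the strict monotonicity of $F''/\eta''$.

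Since $L$ is continuous near $P$, there are $\tau,\gamma_0>0$ and probability measures $\mu_\pm$ on $I$ with

$$\langle\mu_\pm,\Phi\rangle=\Big(\bar k,\ F_0\pm\tau\,\frac{k_2-k_1}2\Big),\qquad\langle\mu_\pm,\eta\rangle\le\bar\eta-\gamma_0.$$

Let $v_0=k_2$ on $(-\frac12,0)$ and $v_0=k_1$ on $(0,\frac12)$. The jump at $x=0$ is a stationary entropy shock. By finite speed of propagation, we can choose $t_0>0$ such that $2t_0\le T$, $\tau t_0<\frac14$, and $v=v_0$ on $(0,2t_0)\times(-\frac14,\frac14)$.

In the diamond $\{|x|<\tau(t_0-|t-t_0|)\}$, set $\nu=\mu_+$ for $t\le t_0$ and $\nu=\mu_-$ for $t>t_0$. Elsewhere set $\nu=\delta_v$. Since $\bar k-k_1=k_2-\bar k=(k_2-k_1)/2$, the Rankine–Hugoniot condition holds on the four sides of the diamond. The density $\langle\nu,k\rangle$ does not jump across $t=t_0$. Hence $\nu$ is admissible, and the asserted inequality holds with $\gamma=2\tau\gamma_0$. $\square$

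## 7. Applications to nonlinear diffusion with advection

We return to (1.1), with homogeneous Dirichlet conditions.

**Theorem 7.1.** *Assume* (A1)–(A4) *in the parabolic case. Suppose that $F$ is affine on every interval on which $\eta$ is affine. Let $(\nu_\varepsilon,S_\varepsilon)$ be almost minimizers of $W_\varepsilon$, and put $v_\varepsilon:=\langle\nu_\varepsilon,k\rangle$. Then every sequence $\varepsilon\to0$ has a subsequence along which*

$$v_\varepsilon\to v\ \text{ in }C([0,T];W^{-1,m'}(\Omega)),\qquad S_\varepsilon\rightharpoonup S\ \text{ in }L^{m'}(Q;\mathbb R^d).$$

*Moreover, there is $u\in L^m(0,T;W_0^{1,m}(\Omega))$ with values in $[z_-,z_+]$ such that*

$$v_t+\operatorname{div}F(v)=\operatorname{div}S,\qquad v(0)=v_0,\qquad v\in\alpha(u)\ \text{ and }\ S\in\beta(\nabla u)\ \text{ a.e. in }Q.$$

*Proof.* Take $\xi_\varepsilon$ from Theorem 3.1. By (3.3), $\xi_\varepsilon$ is bounded in $L^m(0,T;W_0^{1,m})$ and $S_\varepsilon$ is bounded in $L^{m'}$. By (2.2), $\partial_tv_\varepsilon$ is bounded in $L^{m'}(0,T;W^{-1,m'})$. The functions $v_\varepsilon$ are uniformly bounded, and $L^{m'}(\Omega)$ embeds compactly in $W^{-1,m'}(\Omega)$.

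Ascoli's theorem and weak compactness now give the stated convergences along a subsequence. We may also assume that $\xi_\varepsilon\rightharpoonup u$ in $L^m(0,T;W^{1,m}_0)$ and that $\nu_\varepsilon\to\nu$ in $\mathcal Y$. In particular, $\int_Qv_\varepsilon\xi_\varepsilon\to\int_Qvu$.

By (3.3) and the convexity of $\eta^*$,

$$\int_Q\langle\nu,G(\cdot,u)\rangle\le\liminf_{\varepsilon\to0}\int_Q\big(\langle\nu_\varepsilon,\eta\rangle+\eta^*(\xi_\varepsilon)-v_\varepsilon\xi_\varepsilon\big)=0.$$

Thus $\nu$ is supported in $\alpha(u)$, a possibly degenerate interval on which $\eta$ and $F$ are affine. Therefore $v\in\alpha(u)$, $\langle\nu,\eta\rangle=\eta(v)$, and $\langle\nu,F\rangle=F(v)$. The equation and the initial condition follow from (2.2).

It remains to identify $S$. Choose $\theta(z)=z$ and $\phi=T-t$ in (3.2), so that $R^0_\theta=G$. By (3.3) and lower semicontinuity,

$$\int_Q(T-t)\big(\widehat\beta^*(S)+\widehat\beta(\nabla u)\big)+\int_Q\eta(v)\le TE_0.\tag{7.1}$$

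Define $\mathcal E(\tilde v):=\int_\Omega\eta(\tilde v)$ for $I$-valued $\tilde v$, and $\mathcal E:=\infty$ elsewhere on $W^{-1,m'}(\Omega)$. This functional is convex and lower semicontinuous, and $u(t)\in\partial\mathcal E(v(t))$ for a.e. $t$. We also have $v\in W^{1,m'}(0,T;W^{-1,m'})$ and $u\in L^m(0,T;W^{1,m}_0)$. Under these conditions, the chain rule for convex functionals [13] states that $\mathcal E(v(\cdot))$ is absolutely continuous on $[0,T]$, with derivative $\langle v_t,u\rangle$. Hence

$$\frac d{dt}\mathcal E(v)=\int_\Omega\big(F(v)-S\big)\cdot\nabla u.$$

We have $v=\kappa(u)$ except where $u$ lies in a countable set, and there $\nabla u=0$ a.e. Consequently,

$$\int_\Omega F(v)\cdot\nabla u=\int_\Omega\operatorname{div}\Big(\int_0^uF(\kappa(y))\,dy\Big)=0.$$

Multiplying the chain rule by $T-t$ and integrating gives

$$TE_0-\int_Q\eta(v)=\int_Q(T-t)\,S\cdot\nabla u.$$

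Together with (7.1), this forces $\widehat\beta^*(S)+\widehat\beta(\nabla u)=S\cdot\nabla u$ a.e. Equivalently, $S\in\beta(\nabla u)$. $\square$

With $\widehat\beta(q)=|q|^m/m$, the theorem covers the following models for bounded data and zero source term.

- *Porous medium and fast diffusion equations with advection.* Take $\eta(k)=|k|^{r}/r$ with $r>1$, and any Lipschitz flux. No relation between $r$, $m$, and $d$ is required.
- *Stefan problem with advection.* Take $I\supset[0,1]$ and $\eta(k)=\frac12\operatorname{dist}(k,[0,1])^2$. The flux may be any Lipschitz function that is affine on $[0,1]$.
- *Hele-Shaw problem with constant drift.* Take $I=[0,1]$, $\eta=0$, and $F$ linear.

Existence for such equations is classical; see, for instance, [4]. The contribution of Theorem 7.1 is that solutions arise from convex minimization although the spatial operator has no potential.

## Appendix A

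The following proposition identifies (1.3) as the relaxation of the minimum problem over weak solutions. Its proof adapts the Baire category form of convex integration, as presented by De Lellis and Székelyhidi [17].

**Proposition A.1.** *Under the assumptions of Corollary 2.6, $\min W_\varepsilon$ equals the infimum of $W_\varepsilon(\delta_{\tilde v})$ over all weak solutions $\tilde v:Q\to I$ of (1.2).*

*Proof.* Let $\Gamma:=(\Phi,\eta):I\to\mathbb R^{d+2}$ and $K:=\Gamma(I)$. Since $0\in K$, the affine hull $V$ of $K$ is a linear space. Let $O$ be the interior of $\operatorname{co}K$ relative to $V$. By the assumption on $F$, the projection $\pi:V\to\mathbb R^{1+d}$ that drops the last coordinate is onto. Fix a linear right inverse $\iota$.

Call a measurable $Z:Q\to\operatorname{co}K$ a *subsolution* if $U=\pi Z$ satisfies (2.2). Let $\ell(Z)$ be the integral of its last coordinate against $w_\varepsilon$. Fix $\lambda>\min W_\varepsilon$, and let $\mathcal X_0$ be the set of continuous subsolutions $Z:Q\to O$ with $\ell(Z)<\lambda$. It suffices to find a subsolution with values in $K$ and $\ell\le\lambda$.

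*Step 1: $\mathcal X_0$ is nonempty.* The first coordinate maps $O$ onto $(a,b)$. Let $[a',b']\subset(a,b)$ be a nondegenerate interval containing the values of $v_0$. There is an affine map $\gamma:[a',b']\to O$ with $\pi\gamma(k)=(k,ks+s')$ for some $s,s'\in\mathbb R^d$. Then $Z_1:=\gamma(v_0(x-ts))$ is a subsolution.

Let $\nu$ minimize $W_\varepsilon$. For small $\mu>0$, the subsolution $Z:=(1-\mu)\langle\nu,\Gamma\rangle+\mu Z_1$ satisfies $\ell(Z)<\lambda$ and takes values in a compact convex subset of $O$.

We now regularize $Z$ without changing its initial datum. Let $\varrho$ be a smooth probability density compactly supported in $\{y\in\mathbb R^{1+d}:|y|<1,\ y^0<0\}$. For small $\tau>0$, the linear maps $B_yX:=X+\tau ty$ send $Q$ into $Q$ and fix $\{t=0\}$ pointwise. Testing (2.2) with $\zeta\circ B_y^{-1}$, extended by zero, shows that

$$U_y:=(\det B_y)\,B_y^{-1}(\pi Z)\circ B_y$$

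also satisfies (2.2). Set

$$\bar U:=\int U_y\,\varrho(y)\,dy,\qquad\bar Z:=\int Z\circ B_y\,\varrho(y)\,dy.$$

Both functions are continuous in $Q$, and $|\bar U-\pi\bar Z|\le C\tau$. As $\tau\to0$, $\bar Z\to Z$ at Lebesgue points. Hence $\bar Z+\iota(\bar U-\pi\bar Z)\in\mathcal X_0$ for small $\tau$.

*Step 2: perturbation.* We show that for each $Z\in\mathcal X_0$ there are $Z_j\in\mathcal X_0$ with

$$Z_j\rightharpoonup Z\ \text{ in }L^2,\qquad\liminf_{j\to\infty}\|Z_j-Z\|_{L^1}\ge c_d\int_Q\operatorname{dist}(Z,K),\tag{A.1}$$

where $c_d>0$ depends only on $d$.

Suppose that $z=Z(X_0)\notin K$. By Carathéodory's theorem, $z=\sum_{i=0}^{d+2}\mu_iz_i$ is a convex combination of points of $K$, and we may take $\mu_0$ to be the largest weight. Let $y$ be the longest of the vectors $\frac12\mu_i(z_i-z_0)$. Then $z\pm2y\in\operatorname{co}K$. Consequently,

$$[z-y,z+y]\subset O,\qquad|y|\ge\frac{\operatorname{dist}(z,K)}{2d+4}.$$

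On every sufficiently small ball $B$ centered at $X_0$, the segments $Z(X)+[-y,y]$ stay in a compact subset of $O$, and $\operatorname{dist}(Z,K)\le2\operatorname{dist}(z,K)$.

Choose a unit vector $n\in\mathbb R^{1+d}$ orthogonal to $\pi y$. Take $\chi\in C_c^\infty(B;[0,1])$ with $\int\chi\ge|B|/2$, and put $f_j:=j^{-1}\chi\sin(jn\cdot X)$. The field

$$Y_j:=(n\cdot Df_j)\,y-(\pi y\cdot Df_j)\,\iota n$$

has compact support in $B$ and satisfies $\operatorname{Div}\pi Y_j=0$. Moreover, $Y_j=\chi\cos(jn\cdot X)\,y+O(1/j)$ uniformly.

By Vitali's covering theorem, finitely many disjoint balls of this kind carry at least half of $\int_Q\operatorname{dist}(Z,K)$. Adding the corresponding fields $Y_j$ to $Z$ gives elements of $\mathcal X_0$ for large $j$, and these satisfy (A.1).

*Step 3: conclusion.* The weak $L^2$ closure $\mathcal X$ of $\mathcal X_0$ is a nonempty compact metrizable space. It consists of subsolutions with $\ell\le\lambda$. The identity map from $\mathcal X$ into $L^2$ with its norm topology is a pointwise limit of continuous maps, namely finite-rank projections. By Baire's theorem it has a point of continuity $Z$.

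Take $Z^{(n)}\in\mathcal X_0$ converging weakly to $Z$. By (A.1) and a diagonal argument, there are $\tilde Z^{(n)}\in\mathcal X_0$, also converging weakly to $Z$, with

$$\|\tilde Z^{(n)}-Z^{(n)}\|_{L^1}\ge\frac{c_d}2\int_Q\operatorname{dist}(Z^{(n)},K).$$

Both sequences converge strongly, so $Z\in K$ a.e. Thus $Z=\Gamma(\tilde v)$ for a weak solution $\tilde v$, and $W_\varepsilon(\delta_{\tilde v})=\ell(Z)\le\lambda$. $\square$
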